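# Asymptotic Optimality of Likelihood Based Selection Among Estimators Fitted to the Whole Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oracle inequalities for likelihood based cross-validation compare estimators fitted to training samples. The estimator reported in practice is fitted to all $n$ observations, and so is the natural benchmark. In this article we construct a selector that performs asymptotically as well, in Kullback-Leibler distance, as the best of $K$ arbitrary estimators fitted to the whole sample. We assume no stability, smoothness or boundedness. The selected density is altered only by a floor of mass less than $2/n$, which can be omitted for bounded likelihood ratios. Averaged over the sample sizes between $n$ and $2n$, the remainder in our oracle inequality is of order $\log(nK)\log^4(n)/n$. Optimality follows outside a set of sample sizes of density zero, and we show that no method can avoid such exceptions. For bounded likelihood ratios, a second selector is optimal at every sample size, provided that the benchmark loss does not drop abruptly and is much larger than $\log^2(K)/n$, up to powers of $\log n$. We show that the square is necessary. The first result also covers regression and classification with an unknown covariate distribution, given $n$ unlabeled covariates.

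## 1 Introduction

Choosing a bandwidth, the order of a mixture, or the covariates of a logistic regression amounts to choosing one of several density estimates. Let $X_1,X_2,\ldots$ be i.i.d. with distribution $P$ and density $f$ relative to a $\sigma$-finite measure $\mu$. Let $f_k(\cdot\mid P_n)$, $k=1,\ldots,K(n)$, be candidate densities computed from the first $n$ observations. We write

$$D(h)=\int f\log(f/h)\,d\mu,\qquad d_n(k)=D(f_k(\cdot\mid P_n)),\qquad d_n^*=\min_k d_n(k).$$

The benchmark $d_n^*$ is the loss of an oracle who sees the fitted candidates and knows $f$. One would like to compute, from the same $n$ observations, an index $\hat k$ such that

$$d_n(\hat k)/d_n^*\to1\quad\text{in probability.}\tag{1}$$

This problem motivates van der Laan, Dudoit & Keles (2003). For densities bounded away from zero and infinity, they prove that cross-validation with validation proportion $p$ satisfies an oracle inequality with leading constant arbitrarily close to one and remainder of order $(1+\log K(n))/(np)$. Both sides of their inequality refer to fits on $n(1-p)$ observations. They reach the benchmark $d_n^*$ by assuming that it is equivalent to the training sample benchmark, and they study the loss $d_n(\hat k)$ of the refitted estimator by simulation. The more general inequalities of van der Vaart, Dudoit & van der Laan (2006) also concern training sample fits.

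Guarantees for whole sample fits have relied on the structure of the candidates. Stone (1984) and Hall (1987) treat kernel estimators, and Arlot & Lerasle (2016) treat projection estimators. Lecué & Mitchell (2012) pass to the refitted estimator under a stability assumption. Baraud (2011) allows arbitrary estimators, but pays for their distance to a collection of models and has a leading constant larger than one. Aggregation can dispense with boundedness when the candidates are independent of the data used to combine them (Yang (2000), Catoni (2004), Compton et al. (2026)). For the difficulty of assessing an algorithm at the full sample size, see Bates, Hastie & Tibshirani (2024) and Luo & Barber (2024).

This article shows that (1) requires no such structure. We evaluate the oracle's criterion with $f$ replaced by a *reference density*. An accurate reference is not enough, since its error may be correlated with the errors of the candidates. We therefore build a reference that cannot be improved by tilting it toward or away from any fitted candidate. Theorem 1 gives the resulting oracle inequality, which holds without conditions and has remainder of order $1/n$, up to logarithms, at most sample sizes. Theorem 2 treats a single given sample size. Theorems 3 and 4 show that the differences between these two results are unavoidable.

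Several ingredients are borrowed. Selection by proximity to a reference is a Bayesian practice, surveyed by Vehtari & Ojanen (2012). Our update is the progressive mixture of Barron (1987), Yang (2000) and Catoni (2004). Bounding repeated corrections by a potential is familiar from Hardt & Rothblum (2010) and Hébert-Johnson et al. (2018), and averaging over the sample size is in the spirit of the pinning lemma of Montanari (2008). Theorem 2 uses the sample amplification device of Axelrod et al. (2022). The closest work in method is Feldman et al. (2026a), who combine amplification with multiplicative weights to estimate the probability of a data dependent event; see also Feldman et al. (2026b). For (1), the error must be small relative to an unknown loss that may be close to $1/n$, and the log-likelihoods may be unbounded. Lemmas 2 and 3 supply this control.

## 2 Method and Results

### 2.1 Framework.

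The candidates are jointly measurable probability densities, and $K(n)$ is nondecreasing. A candidate may depend on the order of the observations, and on a random seed drawn afresh at each fit. We write $Pq=\int q\,dP$. The letter $C$ denotes an absolute constant that may change from line to line.

Fix a sample size $n\ge3$, the fits $f_1,\ldots,f_K$ at that sample size, and a reference density $u$ with distribution $U$. We define three operations.

*Selection.* Let $q_k$ be $\log(f_k/u)$ truncated to $[-\log n,\log n]$, with $q_k=0$ where $u=0$. Put

$$c(k)=\frac1n-Uq_k,\qquad \hat k=\arg\min_k c(k),\qquad \bar f=\frac{nf_{\hat k}+u+K^{-1}\sum_k f_k}{n+2}.\tag{2}$$

Thus $\hat k$ minimizes a truncated Kullback-Leibler distance from $u$, and $\bar f$ is the selected fit with a floor of mass $2/(n+2)$.

*Rivals.* The rivals of $u$ are the densities

$$f_k,\qquad \frac{nu+f_k}{n+1},\qquad \frac{ue^{\eta q_k}}{Ue^{\eta q_k}},\tag{3}$$

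where $1\le k\le K$, $\eta=\pm2^{-l}$, and $l$ is an integer with $1\le l\le\log_2n$. There are at most $2nK$ rivals.

*Update.* Give $u$ prior weight $1-n^{-2}$ and divide the remaining weight equally among its rivals. Given validation observations $V_1,\ldots,V_m$, let $p_i$ be the posterior mean density after $V_1,\ldots,V_i$. If the posterior is undefined, use the prior. The updated reference is

$$u^+=\frac1{m+1}\sum_{i=0}^m p_i.$$

We now define the reference $u_n$ recursively. Fix any density $u_0$. Independently of everything else, draw a validation size $m$ with probabilities

$$\pi_m=\frac1{m(m+1)},\qquad m=1,2,\ldots.$$

If $n-m<3$, put $u_n=u_0$. Otherwise, compute $u_{n-m}$ and the candidate fits from $X_1,\ldots,X_{n-m}$. Form the rivals and the prior at sample size $n-m$, and let $u_n$ be the update based on $X_{n-m+1},\ldots,X_n$.

Applying (2) to $u_n$ and the whole sample fits $f_k(\cdot\mid P_n)$ gives our selector $\hat k$ and the density $\bar f_n$. Each candidate is fitted at most $n$ times, and there is no tuning parameter. All expectations include the randomness of the procedure.

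Some floor is needed in the absence of boundedness. Two candidates may differ only in which of two points receives mass $n^{-2}$, and choosing the wrong one then gives infinite loss. If $f\le Mf_k$ for all $k$, however, the inequality $\log(1+x)\le x$ gives

$$d_n(\hat k)=D(\bar f_n)+P\log(\bar f_n/f_{\hat k})\le D(\bar f_n)+2M/n,\tag{4}$$

so the floor can be omitted.

**Example 1 (Cross-validation followed by refitting)** Let $f=1$ on $[0,1]$, and let $\sigma_0,\sigma_1,\ldots$ be the independent signs given by the binary digits of $x$. At sample size $n$, take the two candidates

$$1+\tfrac14n^{-1/4}\sigma_0,\qquad 1+\tfrac12n^{-1/4}\sigma_0,$$

listed in an order determined by $\prod_i\sigma_n(X_i)$. Then $\sqrt n\,d_n^*\to1/32$. A cross-validation criterion whose training samples have fewer than $n$ observations is independent of this order. It therefore selects the worse whole sample fit with probability $1/2$ at every $n$, and the loss ratio on that event tends to 4. Theorem 1 and Corollary 1 both apply to this example.

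**Example 2 (Regression and classification)** Let $X=(Y,Z)$, let all densities be conditional densities of $Y$ given $Z$, and put $D(h)=P\log(f/h)$. For categorical $Y$, this is the excess logarithmic risk. Let $U$ be the law under which $Z$ has its true distribution and $Y$ has conditional density $u$. We normalize the tilts in (3) separately for each $z$. The construction of $u_n$ then needs no knowledge of the distribution of $Z$. In (2) we replace $c(k)$ by the average of

$$c_k(z)=\frac1n-\int q_k(y,z)\,u(y\mid z)\,d\mu(y)$$

over $n$ further independent covariates, whose outcomes are not observed.

### 2.2 Finite sample result and its asymptotic consequences.

For $0<\delta\le1$ define

$$R_n(\delta)=\{D(\bar f_n)-(1+\delta)d_n^*\}_+,\qquad \ell_n=\log(nK(n))\,\log^4n,$$

with $R_n(\delta)=0$ when $d_n^*=\infty$. Thus

$$ED(\bar f_n)\le(1+\delta)Ed_n^*+ER_n(\delta),$$

and $ER_n(\delta)$ is the remainder in an oracle inequality between whole sample fits.

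**Theorem 1** *For every density $f$, every collection of candidates, every $n\ge3$ and every $0<\delta\le1$,*

$$\frac1n\sum_{t=n}^{2n}ER_t(\delta)\le\frac{C}{\delta^3}\,\frac{\ell_{2n}}{n}.\tag{5}$$

*Consequently, if*

$$\frac{\ell_{2n}}{n\,d_n^*}\to0\quad\text{in probability},\tag{6}$$

*then there is a nonrandom set $\mathcal N$ of integers, of natural density one, such that for every $\delta>0$*

$$\Pr\{D(\bar f_n)>(1+\delta)d_n^*\}\to0\quad\text{as }n\to\infty\text{ in }\mathcal N.\tag{7}$$

*If also $f\le Mf_k(\cdot\mid P_n)$ for a constant $M$ and all $k,n$, then (1) holds along $\mathcal N$. The same statements hold in the setting of Example 2.*

Apart from the logarithms of $n$, (6) is the whole sample form of the rate condition of van der Laan, Dudoit & Keles (2003).

The bound also counts the exceptions. By Markov's inequality, for every $r>0$,

$$E\,\#\{t\in[n,2n]:\ d_t^*\ge r,\ D(\bar f_t)>(1+2\delta)d_t^*\}\le\frac{C\ell_{2n}}{\delta^4r}.\tag{8}$$

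**Proof.** We show that a poor selection forces some rival to be substantially better than the reference. An update would then reduce a bounded potential, and this cannot happen at many sample sizes. We begin with the known bound for progressive mixtures.

**Lemma 1** *Let finitely many fixed densities $h$ have prior weights $w_h$. Let $u^+$ be the average of the posterior means $p_0,\ldots,p_m$ based on $m$ i.i.d. observations from $P$. Then*

$$ED(u^+)\le\min_h\Big\{D(h)+\frac{\log(1/w_h)}{m+1}\Big\}.$$

**Proof of Lemma.** Fix $h$ with $D(h)<\infty$, and let $V_{m+1}$ be one more observation. By convexity and the chain rule,

$$(m+1)ED(u^+)\le\sum_{i=0}^mED(p_i)=E\log\frac{\prod_{i=1}^{m+1}f(V_i)}{\sum_{h'}w_{h'}\prod_{i=1}^{m+1}h'(V_i)}.$$

Now keep only the term $h'=h$ in the denominator. □

For the next two lemmas, fix a sample size $t\ge3$, fits $f_1,\ldots,f_K$ and a reference $u$. Put $B=\log t$ and assume $60B/t\le\delta\le1$. Let $\tilde k$ attain $d^*=\min_kD(f_k)$, and let $D_*$ be the smallest loss among $u$ and its rivals. With Example 2 in mind, we allow $\hat k$ to be any index such that

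$$c(\hat k)\le(1+\delta/10)\min_kc(k)+\xi,\tag{9}$$

where $\xi\ge0$. The proof below shows that $c(k)\ge0$ for every $u$, so the exact minimizer satisfies (9) with $\xi=0$.

**Lemma 2** *Suppose that $D(u)$ and $d^*$ are finite, and let $G=D(u)-D_*$. Then*

$$D(\bar f)\le(1+\delta/2)d^*+\frac{240B}{\delta}G+\frac4t+2\xi.$$

**Proof of Lemma.** Since $ue^{q_k}\le f_k+u/t$, we have

$$0\le U(e^{q_k}-1-q_k)\le c(k).$$

For $y\ge-B$ we have $y^2\le(2+B)(e^y-1-y)$. This is clear for $y\ge0$, and for $y=-s<0$ it follows from $e^{-s}\ge(2-s)/(2+s)$. As $B\ge1$, we obtain $Uq_k^2\le3Bc(k)$.

Put $\kappa=\delta/10$. The grid in (3) contains an $\eta$ with $\delta/(60B)<\eta\le\delta/(30B)$. Neither of the tilts with parameter $\pm\eta$ improves on $u$ by more than $G$, so

$$\pm\eta Pq_k-\log Ue^{\pm\eta q_k}\le G.\tag{10}$$

Using $e^y\le1+y+y^2$ for $|y|\le1$, we deduce that for every $k$

$$|(P-U)q_k|\le G/\eta+\eta Uq_k^2\le G/\eta+\kappa c(k).\tag{11}$$

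Because $\bar f\ge\frac t{t+2}ue^{q_{\hat k}}$, it follows that

$$D(\bar f)\le D(u)-Pq_{\hat k}+\frac2t\le D(u)+(1+\kappa)c(\hat k)+\frac G\eta+\frac1t.\tag{12}$$

Next we bound $d^*$ from below. Comparing $u$ with the second rival in (3) gives

$$P\log\{1+f_k/(tu)\}\le G+1/t.$$

Moreover $\log(f_k/u)\le q_k+\log\{1+f_k/(tu)\}$ on $\{u>0\}$, a set of $P$-probability one. Together with (11), these inequalities yield

$$d^*=D(u)-P\log(f_{\tilde k}/u)\ge D(u)+(1-\kappa)c(\tilde k)-\frac G\eta-G-\frac2t.\tag{13}$$

Finally, $(1+\kappa)^2/(1-\kappa)\le1+\delta/2\le3/2$. Combining (9), (12) and (13) gives

$$D(\bar f)\le(1+\delta/2)d^*+4G/\eta+4/t+2\xi,$$

and $4/\eta\le240B/\delta$. □

We now introduce the potential. Fix an integer $1\le N\le t$ and a number $\lambda\ge\log(2t^3K)$. For $x\in[0,\infty]$ and $m\ge1$, define

$$\Phi(x)=\log\{1+N\min(x/\lambda,\,2/\delta)\},$$

$$b_m=\Phi(D(u))-\Phi(\min\{D(u),D_*+\lambda/m\}).$$

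The function $\Phi$ is concave, nondecreasing and $N$-Lipschitz. It takes values in $[0,\Lambda]$, where $\Lambda=\log(1+2N/\delta)\le C\log t$. Also $b_m\ge0$.

**Lemma 3** *If $u^+$ is the update based on $m$ i.i.d. observations from $P$, then*

$$E\Phi(D(u^+))\le\Phi(D(u))-b_m+1/N.\tag{14}$$

*Let $R=\{D(\bar f)-(1+\delta)d^*\}_+$, with $R=0$ if $d^*=\infty$. Then*

$$R\le4\xi+\frac{C\lambda B^2}{\delta^3}\Big(\sum_{m=1}^N\pi_mb_m+\frac1N\Big).\tag{15}$$

**Proof of Lemma.** Lemma 1 and the choice of prior give

$$ED(u^+)\le\min\{D(u),D_*+\lambda/m\}+t^{-2}.$$

Inequality (14) follows from Jensen's inequality and $N/t^2\le1/N$.

For (15), we may assume $R>8/t+4\xi$, so that $d^*<\infty$. Put

$$\Delta=D(\bar f)-d^*=R+\delta d^*,\qquad s=\frac{2\Delta}\delta,\qquad \gamma=\frac{\delta\Delta}{480B},\qquad x=\min\{D(u),s\}.$$

Since $\bar f\ge f_{\tilde k}/\{(t+2)K\}$, we have $\Delta\le\lambda$. Hence $s\le2\lambda/\delta$ and $\gamma\le\lambda$. We claim that

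$$D_*\le x-\gamma.\tag{16}$$

If $D(u)\ge s$, then $D_*\le d^*\le s/2\le s-\gamma$, because $f_{\tilde k}$ is a rival. If $D(u)<s$, then Lemma 2 gives

$$\frac{240B}\delta G\ge\Delta-\frac{\delta d^*}2-\frac R2=\frac\Delta2,$$

that is, $G\ge\gamma$. This proves (16).

If $\gamma<8\lambda/N$, then $R\le\Delta\le CB\lambda/(\delta N)$, and (15) holds. Otherwise $s\ge\gamma\ge8\lambda/N$. For every $m\ge m_0=\lceil2\lambda/\gamma\rceil$, (16) then implies

$$b_m\ge\Phi(x)-\Phi(x-\gamma/2)\ge\frac{\gamma/2}{\lambda/N+s}\ge\frac\gamma{4s}=\frac{\delta^2}{3840B}.$$

Since $m_0\le4\lambda/\gamma\le N/2$,

$$\sum_{m=m_0}^N\pi_m=\frac1{m_0}-\frac1{N+1}\ge\frac\gamma{8\lambda}.$$

Multiplying these bounds gives $\sum_{m\le N}\pi_mb_m\ge\delta^3\Delta/(C\lambda B^2)$. As $R\le\Delta$, (15) follows. □

We return to (5). The floor ensures that $R_t(\delta)\le\log\{(t+2)K(t)\}$, which proves (5) when $\delta<60\log(2n)/n$. For larger $\delta$, apply Lemma 3 at each $t\in[n,2n]$, with the common values

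$$N=n,\qquad \lambda=\log\{16n^3K(2n)\}.$$

Let $a_t=E\Phi(D(u_t))$, and let $\beta_{t,m}$ be the expectation of $b_m$ computed from $u_t$ and the fits at sample size $t$. For $t>2n$ put $\beta_{t,m}=0$. Inequality (14) holds there with $b_m$ replaced by zero, since that version uses only the prior weight of $u$.

The observations $X_{t+1},\ldots,X_{t+m}$ are independent of $u_t$ and of the fits at sample size $t$. Conditioning on the validation size drawn in the construction of $u_j$, we obtain for $n<j\le3n$

$$a_j\le\sum_{m=1}^{j-n}\pi_m\Big(a_{j-m}-\beta_{j-m,m}+\frac1n\Big)+\frac\Lambda{j-n+1}.$$

Sum over $j$. On the right, each $a_t$ with $n\le t<3n$ has total coefficient at most one. Every pair $(t,m)$ with $n\le t\le2n$ and $m\le n$ occurs. Therefore

$$\sum_{t=n}^{2n}\sum_{m=1}^n\pi_m\beta_{t,m}\le a_n+2+\Lambda\log(2n+1)\le C\log^2n.$$

Taking expectations in (15) with $\xi=0$ and summing over $t$ proves (5).

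For the asymptotic statement, let $A>0$. Markov's inequality gives

$$\Pr\{D(\bar f_t)>(1+2\delta)d_t^*\}\le\Pr\Big(d_t^*<\frac{A\ell_{2t}}t\Big)+\frac{t\,ER_t(\delta)}{\delta A\ell_{2t}}.$$

By (5) and (6), the average of the right side over $t\in[n,2n]$ is at most $o(1)+C/(\delta^4A)$. Since $A$ is arbitrary, the bounded nonnegative sequence

$$\sum_{j\ge1}2^{-j}\Pr\{D(\bar f_t)>(1+2/j)d_t^*\},\qquad t=3,4,\ldots,$$

has Cesàro limit zero. Such a sequence tends to zero along a set of density one, which proves (7). The assertion about (1) follows from (4) and (6).

It remains to treat Example 2. The proof of Lemma 1 applies to conditional densities, because the covariate distribution cancels from the likelihood ratio. A tilt now improves on $u$ by

$$\eta Pq_k-E\log\int e^{\eta q_k(y,Z)}u(y\mid Z)\,d\mu(y)\ \ge\ \eta Pq_k-\log Ue^{\eta q_k},$$

so (10) remains valid. The rest of Lemmas 2 and 3 is unchanged.

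At sample size $t$ we have $0\le c_k(Z)\le2B$ and $Ec_k(Z)=c(k)$, so the variance of $c_k(Z)$ is at most $2Bc(k)$. Apply Bernstein's inequality to the unlabeled covariates, with a union bound over $k$. With probability at least $1-1/t$, each empirical average differs from $c(k)$ by at most

$$\delta c(k)/25+CB\lambda/(\delta t).$$

On this event, (9) holds with $\xi=CB\lambda/(\delta t)$. Off it, $R_t(\delta)\le\lambda$. The additional terms sum to at most $C\lambda\log(n)/\delta$ over $t\in[n,2n]$, and are absorbed in (5). This proves the theorem. □

### 2.3 Asymptotic optimality at every sample size

In Theorem 1 the validation observations come from shortening the sample. To work at one given sample size, we replace them by synthetic observations instead.

Fix $1\le N\le n$, and let $g$ be a pilot density computed from the first $n-N$ observations. For a data set $\mathbf x$ of size $n$, put $u^{(0)}(\mathbf x)=u_0$ and define $u^{(i+1)}(\mathbf x)$ as follows.

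1. Draw $m$ from $(\pi_m)$. If $m>N$, return $u^{(i)}(\mathbf x)$.
2. Choose $m$ distinct positions uniformly among the last $N$, and set their entries aside as the validation sample. Fill these positions with independent draws from $g$, obtaining $\mathbf x'$.
3. Compute $u^{(i)}(\mathbf x')$, fit the candidates to $\mathbf x'$, and return the update based on the validation sample.

Draw $I$ uniformly from $\{0,\ldots,N-1\}$. Apply (2) to $u^{(I)}(X_1,\ldots,X_n)$ and the fits to the actual sample. In this subsection $\hat k$, $\bar f_n$ and $R_n(\delta)$ refer to this procedure. We write $\chi^2=\int(g-f)^2/f\,d\mu$, which is infinite if $g$ puts mass where $f=0$.

**Theorem 2** *For every density $f$, every collection of candidates, every $n\ge3$ and every $0<\delta\le1$,*

$$E\{R_n(\delta)\mid X_1,\ldots,X_{n-N},g\}\le\frac{C\ell_n}{\delta^3}\Big(\frac1N+\sqrt{\frac{\chi^2}N}\Big).$$

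**Proof.** We condition throughout on $g$ and the first $n-N$ observations. We may assume $\chi^2<\infty$ and, as before, $\delta\ge60\log(n)/n$.

Replace a uniformly chosen member of $j$ i.i.d. observations by a draw from $g$. The resulting law has likelihood ratio $j^{-1}\sum_i g(x_i)/f(x_i)$ relative to $P^j$. Its total variation distance from $P^j$ is therefore at most $\frac12\sqrt{\chi^2/j}$.

Let $\mathbf X=(X_1,\ldots,X_n)$, and make the $m$ replacements one at a time, conditioning at each stage on the earlier positions and their new entries. By the triangle inequality, the laws of $\mathbf X'$ and $\mathbf X$ are within total variation distance

$$\frac12\sum_{j=N-m+1}^N\sqrt{\chi^2/j}\le m\sqrt{\chi^2/N}.\tag{17}$$

This is a form of the shuffling bound of Axelrod et al. (2022).

Use Lemma 3 with $t=n$ and $\lambda=\log\{2n^3K(n)\}$. Let $a_i=E\Phi(D(u^{(i)}(\mathbf X)))$, and let $\beta_{i,m}$ be the corresponding expectation of $b_m$.

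Given $m$, the validation sample is i.i.d. from $P$ and independent of $\mathbf X'$. Hence (14) applies to the reference and fits computed from $\mathbf X'$. The quantity $\Phi(D(u))-b_m$ lies in $[0,\Lambda]$. By (17), computing it from $\mathbf X$ in place of $\mathbf X'$ changes its expectation by at most $\Lambda m\sqrt{\chi^2/N}$. Since $\sum_{m\le N}m\pi_m\le\log(N+1)$,

$$a_{i+1}\le a_i-\sum_{m=1}^N\pi_m\beta_{i,m}+\frac1N+\Lambda\log(N+1)\sqrt{\chi^2/N}.$$

Averaging over $i=0,\ldots,N-1$ gives

$$\frac1N\sum_{i=0}^{N-1}\sum_{m=1}^N\pi_m\beta_{i,m}\le\frac{\Lambda+1}N+\Lambda\log(N+1)\sqrt{\chi^2/N}.$$

The result follows from (15) with $\xi=0$. □

The candidates themselves supply a pilot. Put $n_0=\lfloor n/4\rfloor$ and fit them to the first $n_0$ observations. Let $g$ be their progressive mixture, with uniform prior, based on the next $n_0$ observations. Take $N=n-2n_0$.

**Corollary 1** *Suppose that $f/M\le f_k(\cdot\mid P_n)\le Mf$, $\mu$-almost everywhere, for a constant $M$ and all $k,n$. If*

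$$\frac{\ell_n^2\,(d_{n_0}^*+\ell_n/n)}{n\,(d_n^*)^2}\to0\quad\text{in probability},\tag{18}$$

*then (1) holds along the full sequence of sample sizes. Each of the following implies (18):*

*(a) $d_{n_0}^*=O_P(d_n^*)$ and $nd_n^*/\ell_n^2\to\infty$ in probability;*

*(b) $\sqrt n\,d_n^*/\ell_n\to\infty$ in probability.*

**Proof of Corollary.** We have $g\le Mf$, and the Kullback-Leibler distance dominates the squared Hellinger distance. Hence

$$\chi^2\le4M\int(\sqrt g-\sqrt f)^2d\mu\le4MD(g).$$

Apply Lemma 1 and Markov's inequality conditionally on the fits at sample size $n_0$. This gives $D(g)=O_P(d_{n_0}^*+\ell_n/n)$. Theorem 2, another conditional application of Markov's inequality, and (18) give $R_n(\delta)=o_P(d_n^*)$ for each fixed $\delta$. Condition (18) also implies $1/n=o_P(d_n^*)$, so (1) follows from (4).

That (a) implies (18) is immediate. For (b), use $d_t^*\le\log M$ for all $t$, which together with (b) forces $\ell_n=o(\sqrt n)$. □

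For example, suppose that $K(n)$ grows polynomially and that $n^\alpha d_n^*$ converges in distribution to a strictly positive random variable, for some $0\le\alpha<1$. Then (a) holds. No relation between the fits at different sample sizes is required.

## 3 Sharpness of the conditions

The lower bounds of this section apply to every density estimator $h$, including randomized estimators that know the family of possible densities. In particular, they apply to every selector.

### 3.1 Exceptional sample sizes.

The following construction leaves exactly two hypotheses consistent with the data, an idea also used by Elder (2016).

**Theorem 3** *(a) Let $1/n\le r\le1/4$. There are a finite family of densities bounded by $4/3$, and two candidates with values in $[1/2,7/6]$, such that $r/2\le d_t^*\le3r$ at all sample sizes and the following holds. If $f$ is drawn uniformly from the family, then every estimator $h_t$ satisfies*

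$$\Pr\{D(h_t)\ge1.2\,d_t^*\}\ge e^{-4}\qquad\text{for all }n\le t\le n+1/r.$$

*(b) There are a family of densities and two sequences of candidates, with (6) holding for every member of the family, such that every sequence of estimators satisfies*

$$\limsup_{t\to\infty}\Pr\{D(h_t)\ge1.2\,d_t^*\}\ge e^{-4}$$

*for some fixed member.*

Part (a) shows that the order $1/r$ in (8) is correct up to logarithms. Part (b) shows that no method achieves (7) along all integers under (6) alone.

**Proof.** (a) Let $J=1+\lceil(1-r)^{-n}\rceil$, and let $\mu$ be Lebesgue measure on $[0,1]^J$. Define

$$\varphi_j(x)=I(x_j>r)/(1-r),\qquad j=1,\ldots,J,$$

and let $f=\varphi_\theta$. Call $j$ a survivor if the $j$th coordinate of every observation exceeds $r$. The two candidates are $(1+\varphi_j)/2$ for the smallest and the largest survivor $j$.

For $j=\theta$, this density has loss $-\log(1-r/2)\in[r/2,4r/7]$. For $j\ne\theta$, its loss lies between $-\log(1-r)$ and $-\log(1-r)+r\log2\le3r$.

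For $n\le t\le n+1/r$, the number of survivors other than $\theta$ is binomial. Its success probability is $(1-r)^t\le1/2$ and its mean $\nu$ lies in $[1/4,2]$. It equals one with probability at least $\nu e^{-2\nu}\ge2e^{-4}$.

On that event $d_t^*\le4r/7$, and the posterior of $\theta$ is uniform on two indices $j,j'$. The average of the losses of $h$ under $\varphi_j$ and $\varphi_{j'}$ is minimized by $h=(\varphi_j+\varphi_{j'})/2$, where it equals $r\log2$. With conditional probability at least $1/2$, therefore,

$$D(h_t)\ge r\log2\ge1.21\,d_t^*.$$

(b) Let each observation consist of independent blocks, the $i$th constructed as in (a) with parameters $n_i\ge16$ and $r_i=n_i^{-1/2}$. Choose $n_i$ to increase so quickly that $\sum_{l>i}r_l=o(r_i)$ and that, at sample size $n_i$, all earlier blocks have a unique survivor with probability tending to one. The product density exists because $\sum_ir_i<\infty$.

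For $n_i\le t<n_{i+1}$, define the candidates as products. In each earlier block use $\varphi_j$ for the smallest survivor $j$. In block $i$ use the candidates of (a), and in later blocks use the uniform density. Losses add over blocks, so $d_t^*\ge r_i/2\ge t^{-1/2}/2$, and (6) holds.

Give the block parameters independent uniform priors. At $t=n_i$, the other blocks contribute $o(r_i)$ to $d_t^*$ with probability tending to one. The loss of any estimator is at least that of its marginal on block $i$. The argument for (a) thus gives failure probability at least $e^{-4}-o(1)$, averaged over the prior. The reverse Fatou lemma yields a fixed density as claimed. □

### 3.2 The number of candidates.

Up to powers of $\log n$, Theorem 1 requires $nd_n^*$ to dominate $\log K$, whereas Corollary 1(a) requires it to dominate $\log^2K$. The next result shows that the square cannot be avoided at a given sample size. Its proof uses standard likelihood threshold arguments from channel coding; see Polyanskiy, Poor & Verdú (2010).

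**Theorem 4** *Let $n^{-1/2}\le a\le1/2$. There are a finite family of densities and $K$ candidates, all with values in $[1/2,3/2]$, such that*

$$\log K\le17a\sqrt n,\qquad a^2/50\le d_t^*\le4a^2\quad\text{for all }t,$$

*and every estimator $h$ based on $n$ observations satisfies $\Pr\{D(h)\ge2d_n^*\}\ge0.85$ for some member of the family.*

**Proof.** Let $\mu$ be uniform on $\{-1,1\}^J$ and let $f=1+ax_\theta$, with $\theta$ uniform on $\{1,\ldots,J\}$. Put

$$S_j=\sum_{i=1}^n\log(1+aX_{ij}).$$

The mean $\nu\ge0$ of $S_\theta$ does not depend on $J$, and its variance is at most $1.21\,na^2$. Set

$$s=5a\sqrt n,\qquad J=\lceil20e^{\nu+s}\rceil,\qquad K=\lceil420e^{2s}\rceil.$$

At each sample size, the candidates are $1+\frac45ax_j$ for the $K$ indices of largest likelihood, with repetitions if $K>J$. Pinsker's inequality and the chi-square bound on the Kullback-Leibler distance place all candidate losses in $[a^2/50,4a^2]$. The loss for $j=\theta$ is at most $a^2/21$.

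By Chebyshev's inequality, $\Pr(|S_\theta-\nu|>s)\le0.05$. For $j\ne\theta$ we have $Ee^{S_j}=1$. The number of such $j$ with $S_j\ge\nu-s$ therefore has mean at most $Je^{s-\nu}\le21e^{2s}$, and it reaches $K$ with probability at most $0.05$. Outside these two events, $\theta$ is among the chosen indices and $d_n^*\le a^2/21$.

Given $h$, let $\hat\theta$ maximize $\int x_jh\,d\mu$ over $j$. If $D(h)<a^2/8$, Pinsker's inequality gives $\int|h-f|\,d\mu<a/2$, so that $\hat\theta=\theta$. On the other hand, a change of measure gives

$$\Pr(\hat\theta=\theta,\ S_\theta\le\nu+s)=\frac1J\sum_jE_{\mu^n}\big[e^{S_j}I(\hat\theta=j,\ S_j\le\nu+s)\big]\le\frac{e^{\nu+s}}J\le0.05.$$

Outside these three events, $D(h)\ge a^2/8\ge2d_n^*$. □

In this example $nd_n^*$ is of order $\log^2K$, and $nd_n^*/\log K\to\infty$ whenever $na^2\to\infty$. The likelihood ratios are bounded and the benchmark loss has the same order at all sample sizes, yet no estimator matches the oracle at size $n$.

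## 4 Discussion

We have shown that the whole sample oracle of van der Laan, Dudoit & Keles (2003) can be matched by a selected whole sample fit, without any stability of the candidates. At almost all sample sizes, their rate condition suffices up to logarithms, and boundedness is needed only to remove a floor of mass $2/(n+2)$. At a given sample size more is required. Densities that vanish can produce unavoidable exceptions, and even for bounded likelihood ratios the threshold rises from $\log(K)/n$ to $\log^2(K)/n$.

The selector of Theorem 1 does not identify the exceptional sample sizes. We have treated integrals with respect to $\mu$ as exact, have not optimized the powers of $\log n$, and have not studied numerical performance. We also do not know whether the restriction on $d_{n_0}^*$ in Corollary 1(a) can be removed.
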